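# Scale-free linear protocols under independent random link faults: solvability and almost sure instability in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free linear protocols are known to respond well to a permanent loss of links. We study links that keep failing and being repaired. Each link is either reliable or an independent two-state Markov chain whose rates are uncertain, possibly within an arbitrarily small range. The agents are identical continuous-time linear systems. The protocols are linear and time-invariant, and must synchronize both agent and protocol states.

We prove that a scale-free collaborative protocol exists if and only if the agent is stabilizable, has no eigenvalue in the open right half plane, and has an output matrix that is injective on the span of its imaginary-axis modes. The last condition fails for harmonic oscillators and double integrators with one output. Whenever it fails, every protocol that is scale-free for fixed graphs is almost surely exponentially unstable on some network, even one containing a spanning tree that never fails.

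Non-collaborative protocols also need the normal rank of the agent to be at least its number of imaginary-axis eigenvalues. For right-invertible, minimum-phase agents of relative degree one, the two classes of protocols have the same solvability conditions.

## 1 Introduction

A protocol for a multi-agent system (MAS) is **scale-free** if it is designed from the agent model alone and synchronizes every network that contains a directed spanning tree. Such designs avoid the loss of stability that many protocols suffer as a network grows [2]. **Non-collaborative** protocols use only relative outputs [3, 4]. **Collaborative** protocols also exchange protocol variables. They exist for all stabilizable and detectable agents with no eigenvalue in the open right half plane [5].

Stoorvogel, Saberi and Liu [1] proved that every scale-free linear protocol tolerates permanent link faults. Each basic bicomponent of the damaged graph synchronizes, and every other agent approaches a convex combination of the resulting trajectories. In practice, however, links are repaired and fail again. We ask which agents admit a scale-free protocol under the usual reliability model of independent, exponentially distributed up and down times.

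Consensus of first-order agents over directed Markovian graphs was treated in [6]. The results for higher-order agents in [7, 8, 9] use relative state measurements. Scardovi and Sepulchre [10] synchronize linear agents over time-varying directed graphs, using relative states or each agent's own output. They also give simulations in which particular static couplings fail on a periodically switched graph. Barkai and Morărescu [11] show that harmonic agreement is fragile under small delays. To our knowledge, no earlier result decides whether *some* graph-independent protocol can cope with uncoordinated random faults.

We consider continuous-time agents and linear time-invariant protocols whose states must also synchronize. Some links may be reliable, and the fault rates are not known exactly (Assumption 1). We prove the following.

- Collaborative solvability is characterized completely. Detectability must be replaced by injectivity of the output matrix on the span of *all* imaginary-axis modes.
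- If this condition fails, each protocol that is scale-free for fixed graphs is almost surely destabilized on some network with a reliable spanning tree. This holds however rare and brief the faults are.
- Non-collaborative protocols face an additional rank obstruction. Solvability is characterized for right-invertible, minimum-phase agents of relative degree one.
- The protocols we construct synchronize each basic bicomponent almost surely. The other agents approach convex combinations in expectation.

The negative results start from the convex weights of [1]. Under recurring faults, the mean weight of an agent placed between two basic bicomponents becomes a matrix, which need not correspond to a convex combination. Interconnection amplifies this defect, and weak feedback turns it into instability.

## 2 Communication network and graph

A graph on the nodes $1,\dots,N$ is given by weights $a_{ij}\ge 0$, with $a_{ii}=0$. There is a link from $j$ to $i$ when $a_{ij}>0$. The graph contains a directed spanning tree when some node has a directed path to all others. A *basic bicomponent* is a strongly connected component that no link enters from outside.

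Fix a set $\Theta\subset(0,\infty)^2$ of admissible pairs $(f,r)$ of failure and repair rates.

**Definition 1.** A *$\Theta$-network* is a graph in which each link carries a process $\delta_{ij}(t)\in\{0,1\}$, $t\in\mathbb R$. A link is either *reliable*, with $\delta_{ij}\equiv1$, or *unreliable*. In the latter case $\delta_{ij}$ is a stationary Markov chain that jumps from $1$ to $0$ at rate $f$ and back at rate $r$, for some $(f,r)\in\Theta$ depending on the link. Different links are independent.

We write $L(t)=[\ell_{ij}(t)]$ for the Laplacian of the weights $a_{ij}\delta_{ij}(t)$. For an unreliable link and $\tau\ge0$,

$$\mathbb E\,\delta(t)\delta(t+\tau)=p^2+p(1-p)e^{-\nu\tau},\qquad \nu=f+r,\quad p=r/\nu. \tag{1}$$

The following assumption holds throughout.

**Assumption 1.** The set $\{f+r:(f,r)\in\Theta\}$ is infinite.

For example, $f$ may be known exactly and $r$ confined to an arbitrarily short interval.

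## 3 Scale-free protocols under recurring faults

### 3.1 Problem formulation

The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i, \tag{2}$$

with any number of inputs and outputs. A *protocol* is a finite-dimensional system with constant real coefficients,

$$\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i+E_c\hat\zeta_i,\qquad u_i=F_cx_{i,c}+G_c^1\zeta_i+G_c^2\hat\zeta_i, \tag{3}$$

where $\zeta_i=\sum_j\ell_{ij}(t)y_j$ and $\hat\zeta_i=\sum_j\ell_{ij}(t)H_cx_{j,c}$. The general form is called collaborative, and the case $H_c=0$ non-collaborative. Put $\xi_i=(x_i,x_{i,c})$.

**Problem 1.** Given (2) and $\Theta$, find a protocol (3) such that $\xi_i(t)-\xi_j(t)\to0$ in probability for all $i,j$. This must hold for all deterministic initial conditions and every $\Theta$-network, of any size, whose graph contains a directed spanning tree.

The closed loop has the form

$$\dot\xi_i=S\xi_i+M\sum_ja_{ij}\delta_{ij}(t)(\xi_j-\xi_i), \tag{4}$$

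with $(S,M)=(\tilde A,\tilde M)$, where

$$\tilde A=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\qquad \tilde M=-\begin{pmatrix}BG_c^1&BG_c^2\\B_c&E_c\end{pmatrix}\begin{pmatrix}C&0\\0&H_c\end{pmatrix}.$$

As in [1], system (4) synchronizes on all fixed graphs with a directed spanning tree if and only if

$$S-\lambda M\ \text{ is Hurwitz whenever }\operatorname{Re}\lambda>0. \tag{5}$$

We then call the protocol *scale-free for fixed graphs*. Every solution of Problem 1 has this property. Letting $\lambda\to0$ in (5) shows that the eigenvalues of $S$ lie in the closed left half plane.

Let $\Phi(t)$ be the transition matrix, from time $0$, of the differences $\xi_i-\xi_1$ in (4).

**Definition 2.** A $\Theta$-network *destabilizes* $(S,M)$ if its reliable links contain a directed spanning tree and

$$\liminf_{t\to\infty}t^{-1}\log\|\Phi(t)\|>0\quad\text{almost surely.}$$

A destabilized protocol does not solve Problem 1. In fact its disagreement grows exponentially, almost surely, for Lebesgue-almost every initial condition. To see this, note that for each integer $k$ the vectors $v$ in the unit ball with $|\Phi(k)v|<k^{-2}\|\Phi(k)\|$ have measure $O(k^{-2})$. Then apply the Borel–Cantelli lemma and Fubini's theorem, using boundedness of the coefficients between integer times.

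For a real square matrix $S$, let $\mathcal E(S)$ be the real subspace spanned by the generalized eigenspaces of its imaginary-axis eigenvalues, including zero. Call $(S,M)$ *irreducible* if $S$ and $M$ have no nontrivial common invariant real subspace.

**Theorem 1.** *Let $(S,M)$ be irreducible, satisfy (5), and have $\mathcal E(S)\neq\{0\}$. Suppose that no $\Theta$-network destabilizes it. Then there is a real matrix $K$ such that:*

- *$K$ commutes with $S$ and $M$;*
- *$K=0$, or $K^2=-\omega^2I$ for some $\omega>0$;*
- *$S=K$ on $\mathcal E(S)$.*

Thus the persistent motion must be at rest in a rotating frame that leaves the coupling unchanged.

For the rest of this section, $(S,M)$ is irreducible, satisfies (5), and has $\mathcal E(S)\ne\{0\}$. We write $P$ for the spectral projection of $S$ onto $\mathcal E(S)$, and $\mathcal DX=SX-XS$. We let $\mathcal M$ be the real algebra generated by $I$ and the matrices $\mathcal D^kM$, $k\ge0$.

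### 3.2 The algebra generated by the coupling

**Lemma 1.**

(a) *$M$ is not nilpotent.*

(b) *$\mathcal M$ is simple, and the form $(X,X')\mapsto\operatorname{tr}(XX')$ is nondegenerate on $\mathcal M$.*

(c) *$S=S_0+K$, where $S_0\in\mathcal M$ and $K$ has the first two properties in Theorem 1. Moreover, $P\in\mathcal M$, and all eigenvalues of $S_0P$ lie on the imaginary axis.*

*Proof.* (a) Let $H(s)=(sI-S)^{-1}M$ for $\operatorname{Re}s>0$. By (5), all eigenvalues of $H(s)$ have nonnegative real part.

Suppose $\operatorname{tr}M=0$. Then $\operatorname{tr}H(s)$ is a rational function of order $O(s^{-2})$ with nonnegative real part in the right half plane, so it vanishes identically. All eigenvalues $\mu$ of $H(s)$ are therefore imaginary. The holomorphic function $\operatorname{tr}H(s)^2=-\sum|\mu|^2$ is real-valued, hence constant, hence zero.

So $H(s)$ is nilpotent and $\det(sI-S+M)=\det(sI-S)$. This is impossible, because $S-M$ is Hurwitz and $S$ is not.

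(b) Since $\mathcal D\mathcal M\subset\mathcal M$, conjugation by $e^{St}$ is an automorphism of $\mathcal M$ and preserves its radical. The sum of the ranges of the elements of the radical is thus invariant under $S$ and $M$. It is a proper subspace because the radical is nilpotent. Hence it is zero, and $\mathcal M$ is semisimple.

By continuity in $t$, these automorphisms fix each of the finitely many central idempotents of $\mathcal M$. Such an idempotent commutes with $S$ and $M$, so it is $0$ or $I$. Therefore $\mathcal M$ is simple. The kernel of the trace form is an ideal not containing $I$, so it is zero.

(c) Every derivation of a finite-dimensional simple real algebra is inner [12]. Thus $S=S_0+K$, with $S_0\in\mathcal M$ and $K$ commuting with $\mathcal M$. In particular, $K$ commutes with $M$, $S_0$ and $S$.

By Schur's lemma, $\mathbb R[K]$ is a field. After moving a real multiple of $I$ from $K$ to $S_0$, we have $K=0$ or $K^2=-\omega^2I$. It follows that $S_0$ has imaginary spectrum on $\operatorname{im}P$ and is Hurwitz on $\ker P$. Hence $P$ is a real polynomial in $S_0$. ∎

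### 3.3 Networks with two basic bicomponents

A *relay network* is a $\Theta$-network together with an output $\sum_j\gamma_j\xi_j$, where $\gamma_j\ge0$ and $\sum_j\gamma_j=1$, such that:

- Nodes 1 and 2, the *sources*, have no incoming links.
- Every other node, called a *relay*, can be reached from a source through reliable links.
- With both sources at zero, the relay dynamics are exponentially stable, uniformly over initial times and fault patterns.

Let $\mathcal X=\{X:XP=X\}$. Substituting matrix signals $\xi_j=X_j(t)e^{St}$, with $X_j\in\mathcal X$, in (4) gives

$$\dot X_j=\mathcal DX_j+M\sum_ka_{jk}\delta_{jk}(t)(X_k-X_j) \tag{6}$$

for the relays. Since $Pe^{-St}$ grows at most polynomially, (6) is also uniformly exponentially stable. Bounded source signals therefore produce a unique solution that is bounded on $\mathbb R$.

For $X_1=P$ and $X_2=0$, the output $Y(t)=\sum_j\gamma_jX_j(t)$ is bounded and stationary. We call $Y=\mathbb EY(t)$ the *gain* of the network, and write $\mathcal Y$ for the set of all gains. If all links are reliable, then $Y=\beta P$ with $\beta\in[0,1]$, by [1].

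We also write $M$ for left multiplication by $M$ on $\mathcal X$. The operator $\mathcal D-M$ is Hurwitz on $\mathcal X$, so we can define

$$\mathcal T(a)=(a+M-\mathcal D)^{-1}M\quad(a\ge0),\qquad \mathcal T=\mathcal T(0).$$

If $W\in\mathcal X$ commutes with $S$, then $\mathcal TW=W$ and $PW=W$.

**Lemma 2.**

(a) *$\mathcal Y$ is convex, contains $0$ and $P$, and is invariant under $Y\mapsto P-Y$.*

(b) *If $Y,W_1,W_2\in\mathcal Y$ and $W_1,W_2$ commute with $S$, then $W_2+Y(W_1-W_2)\in\mathcal Y$.*

*Proof.* (a) Taking a source as the output gives $0$ or $P$. Independent networks sharing their sources give convex combinations. Interchanging the sources replaces $X_j$ by $P-X_j$.

(b) Take three independent networks with the given gains, and let those for $W_1$ and $W_2$ share their sources. For $k=1,2$, add a node that listens reliably to the network for $W_k$, with that network's output coefficients as link weights. By (6), the mean state of this node is $\mathcal TW_k=W_k$.

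Use the two added nodes as the sources of the network for $Y$. The result is a cascade of uniformly exponentially stable systems, so it is a relay network.

The faults of the last stage are independent of its source signals, and its response is linear in these signals. Its mean output is therefore unchanged if the signals are replaced by their means $W_1,W_2$. For these constant sources the bounded solution of (6) is $W_2+X_j(t)(W_1-W_2)$, where $X_j$ is the solution for the sources $P,0$. ∎

**Lemma 3.** *If $\operatorname{tr}(MY)<0$ for some $Y\in\mathcal Y$, then some $\Theta$-network destabilizes $(S,M)$.*

*Proof.* Take a relay network with gain $Y$. By mixing a small multiple of source 1 into the output, we may assume $\gamma_1>0$. Add reliable links of weight $\varepsilon\gamma_j$ from the nodes $j\neq2$ to node 2. The reliable links now contain a spanning tree rooted at node 1.

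The differences $\xi_j-\xi_1$ obey the network equations with $\xi_1=0$, so we set $\xi_1=0$. Let $w=P\xi_2$, and let $\theta$ collect $(I-P)\xi_2$ and the relay states. With $S_E=S|_{\mathcal E(S)}$,

$$\dot w=S_Ew+\varepsilon(U_1w+U_2\theta),\qquad \dot\theta=\Lambda(t)\theta+\Xi(t)w+\varepsilon(U_3w+U_4\theta).$$

The matrices $U_k$ are constant, while $\Lambda$ and $\Xi$ depend only on the current link states. The system $\dot\theta=\Lambda(t)\theta$ is uniformly exponentially stable.

We use the Riccati decoupling of singular perturbation theory [13]. The relation $\theta=\Gamma(t)w$ is invariant if

$$\dot\Gamma=\Lambda\Gamma-\Gamma S_E+\Xi+\varepsilon(U_3+U_4\Gamma-\Gamma U_1-\Gamma U_2\Gamma). \tag{7}$$

The equation $\dot\Gamma=\Lambda\Gamma-\Gamma S_E$ is uniformly exponentially stable. Its map from bounded forcing terms to bounded solutions thus has a norm bound independent of the fault pattern.

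For small $\varepsilon$, the contraction principle gives a bounded solution $\Gamma_\varepsilon=\Gamma_0+O(\varepsilon)$ of (7), uniformly in time and in the fault pattern. The Picard iterates are measurable functions of the fault process and commute with time shifts. Hence $\Gamma_\varepsilon$ is stationary and ergodic.

At $\varepsilon=0$, the component of $\Gamma_0$ belonging to $(I-P)\xi_2$ is zero, and its relay components are $P-X_j(t)$. Therefore $U_1+U_2\Gamma_0(t)=-PMY(t)$ on $\mathcal E(S)$.

Let $\Omega(t)$ be the transition matrix of $\dot w=[S_E+\varepsilon(U_1+U_2\Gamma_\varepsilon)]w$. Since $\operatorname{tr}S_E=0$, Liouville's formula and the ergodic theorem give, almost surely,

$$\lim_{t\to\infty}t^{-1}\log\det\Omega(t)=-\varepsilon\operatorname{tr}(MY)+O(\varepsilon^2).$$

This is positive for small $\varepsilon>0$. Finally, $\|\Omega(t)\|\le c\|\Phi(t)\|$ for a constant $c$, so $\|\Phi(t)\|$ grows exponentially. ∎

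The next lemma shows that independent faults generate a large set of gains. It is the only place where Assumption 1 is used.

**Lemma 4.** *$\mathcal T(XP)\in\operatorname{span}\mathcal Y$ for every $X\in\mathcal M$.*

*Proof.* **Step 1: a cycle.** For $n\ge1$, take relays $v_0,\dots,v_n$, with output $v_n$, connected as follows.

- Node $v_0$ has reliable links from source 1 and from $v_n$, with weights $1-c_0$ and $c_0$.
- For $k\ge1$, node $v_k$ has a reliable unit link from source 2. It also has a link of weight $c_k$ from $v_{k-1}$, with process $\delta_k$, which may be reliable or unreliable.

For small positive $c_0,\dots,c_n$ this is a relay network, because $S-M$ is Hurwitz. Denote the relay states in (6), divided by $1-c_0$, by $Z_0,\dots,Z_n$. Then

$$\dot Z_0=(\mathcal D-M)Z_0+MP+c_0MZ_n,$$

$$\dot Z_k=(\mathcal D-M)Z_k+c_k\delta_k(t)M(Z_{k-1}-Z_k).$$

The Neumann series expresses $\mathbb EZ_n$ as a convergent power series in $c_0,\dots,c_n$. Its values on an open set lie in $\operatorname{span}\mathcal Y$, so all its coefficients do.

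The series starts from $Z_0=\mathcal TP=P$, and its terms correspond to walks from $v_0$ to $v_n$. A factor $c_0$ moves from $v_n$ to $v_0$. A factor $c_k$, $k\geq 1$, either moves from $v_{k-1}$ to $v_k$ or stays at $v_k$.

Only one walk contributes to $c_0c_1^2\cdots c_n^2$: it traverses the path $v_0,\dots,v_n$ twice. Put $\mathcal K(t)=e^{(\mathcal D-M)t}M$ and $R_k(t)=\mathbb E\,\delta_k(0)\delta_k(t)$. By independence, the coefficient of this monomial is

$$\int_{t_1<\dots<t_{2n+1}<0}\ \prod_{k=1}^nR_k(t_{n+1+k}-t_k)\;\mathcal K(-t_{2n+1})\mathcal K(t_{2n+1}-t_{2n})\cdots\mathcal K(t_2-t_1)P\,dt.$$

This expression is linear in each $R_k$, and a reliable link has $R_k=1$. By (1), we remain in $\operatorname{span}\mathcal Y$ if we replace each $R_k(t)$ by $e^{-\nu_kt}$, where $\nu_k$ is any admissible value of $f+r$. Integration then gives

$$\mathcal T\,\mathcal T(\tau_n)\cdots\mathcal T(\tau_1)\,\mathcal T(\sigma_n)\cdots\mathcal T(\sigma_1)P\in\operatorname{span}\mathcal Y, \tag{8}$$

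where $\sigma_k=\nu_1+\dots+\nu_k$ and $\tau_k=\nu_k+\dots+\nu_n$.

**Step 2: separating the arguments.** The left side of (8) is rational in $\nu_1,\dots,\nu_n$. A polynomial that vanishes on a product of infinite sets is zero. By Assumption 1, (8) therefore holds for all positive $\nu_k$.

Fix $m$. Exactly $n+1$ factors involve $\nu_m$, namely those with arguments $\tau_m,\dots,\tau_1,\sigma_n,\dots,\sigma_m$, and they are adjacent. Multiply (8) by $\nu_m^{n+1}$ and let $\nu_m\to\infty$. Since $a\mathcal T(a)\to M$, these factors become $M^{n+1}$.

The remaining arguments range over an open set. Using rationality again, we obtain

$$\mathcal T\,\mathcal T(b_1)\cdots\mathcal T(b_k)\,M^q\,\mathcal T(a_1)\cdots\mathcal T(a_l)P\in\operatorname{span}\mathcal Y \tag{9}$$

for all $k,l\ge0$, all $a_i,b_i\ge0$, and $q=k+l+2$. Because $\mathcal T(0)P=P$, we may append factors $\mathcal T(0)$ on the right. So (9) holds for every $q\ge k+l+2$.

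Let $Q$ be the spectral projection of $M$ for its nonzero eigenvalues. It is a real polynomial in $M$, and this polynomial can be chosen divisible by any prescribed power of its variable. Hence (9) holds with $Q$ in place of $M^q$.

**Step 3: generating the algebra.** The expansion

$$\mathcal T(a)=\sum_{j\ge0}a^{-j-1}(\mathcal D-M)^jM\qquad(a\text{ large})$$

lets us replace each $\mathcal T(a_i)$ and $\mathcal T(b_i)$ by any operator $(\mathcal D-M)^jM$. Products of these operators span all words in $\mathcal D,M$ whose rightmost letter is $M$.

A word whose rightmost letter is $\mathcal D$ annihilates $P$. Also, $Q=g(M)MQ$ for a polynomial $g$. It follows that $\mathcal T\,\mathcal W\,Q\,\mathcal W'P\in\operatorname{span}\mathcal Y$ for *all* words $\mathcal W,\mathcal W'$ in $\mathcal D,M$, including empty ones.

The commutator of $\mathcal D$ with left multiplication by $X$ is left multiplication by $\mathcal DX$. Thus left multiplication by any element of $\mathcal M$ is a linear combination of words, and

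$$\mathcal T(XQX'P)\in\operatorname{span}\mathcal Y\qquad\text{for all }X,X'\in\mathcal M.$$

By Lemma 1, $Q\ne0$ and $\mathcal M$ is simple. Hence the products $XQX'$ span $\mathcal M$. ∎

### 3.4 Proof of Theorem 1

By Lemmas 3 and 2(a),

$$0\le\operatorname{tr}(MY)\le\operatorname{tr}(MP)\qquad\text{for all }Y\in\mathcal Y. \tag{10}$$

Let $\mathcal S$ be the set of matrices in $\mathcal Y\cap\mathcal M$ that commute with $S$.

**The set $\mathcal S$ is bounded.** For $Y\in\mathcal Y$ and $W\in\mathcal S$, Lemma 2(b) gives $YW\in\mathcal Y$. By (10), the function $W\mapsto\operatorname{tr}(MYW)$ is bounded on $\mathcal S$ for each fixed $Y\in\operatorname{span}\mathcal Y$.

By Lemma 4 we may take $Y=\mathcal T(XP)$ with $X\in\mathcal M$. Then $MY-\mathcal DY=MXP$ and $\operatorname{tr}((\mathcal DY)W)=0$, so

$$\operatorname{tr}(MYW)=\operatorname{tr}(XWM).$$

By Lemma 1(b), the set $\{WM:W\in\mathcal S\}$ is bounded.

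The linear map $W\mapsto WM$ is injective on the matrices in $\mathcal X$ that commute with $S$. Indeed, $WM=0$ gives $W(S-M)=(SP)W$, and the spectra of $S-M$ and $SP$ are disjoint. Thus $\mathcal S$ is bounded.

**Amplification.** Write $S=S_0+K$ as in Lemma 1(c). The matrix $S_0P$ commutes with $S$, so $S_0P=\mathcal T(S_0P)$. By Lemma 4 it lies in $\operatorname{span}\mathcal Y$.

The set $\mathcal Y$ is convex, contains $0$, and is symmetric about $P/2$. Hence $P/2$ is an interior point of $\mathcal Y$ relative to its span. For some $\eta>0$ we therefore have

$$\tfrac12P+V_0\in\mathcal S,\qquad V_0=\eta S_0P.$$

If $W\in\mathcal S$, Lemma 2(b) shows that $W^2$ and $W+W(P-W)=2W-W^2$ belong to $\mathcal S$. One more application gives

$$W^2+W(2W-2W^2)=3W^2-2W^3\in\mathcal S.$$

This is the majority-of-three polynomial used for amplification in reliability theory [14, 15]. Iterating it yields $\tfrac12P+V_k\in\mathcal S$ for all $k$, where

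$$V_{k+1}=\tfrac32V_k-2V_k^3.$$

An eigenvalue $\mathrm iy$ of $V_k$ gives the eigenvalue $\mathrm i(\tfrac32y+2y^3)$ of $V_{k+1}$. Since $V_0$ has imaginary spectrum and $\mathcal S$ is bounded, $V_0$ must be nilpotent.

If $V_0\ne0$, choose $v$ with $V_0v\ne0$ and $V_0^2v=0$. Then $V_kv=(3/2)^kV_0v$, which again contradicts boundedness. Thus $S_0P=0$, that is, $S=K$ on $\mathcal E(S)$. ∎

## 4 Scale-free non-collaborative protocol design

We use three conditions on the agent.

- **(C1)** $(A,B)$ is stabilizable, and all eigenvalues of $A$ lie in the closed left half plane.
- **(C2)** $\ker C\cap\mathcal E(A)=\{0\}$.
- **(C3)** The normal rank of $G(s)=C(sI-A)^{-1}B$ is at least $\dim\mathcal E(A)$.

Condition (C1) is already necessary for (5). The other two are forced by recurring faults.

**Theorem 2.** *Let a protocol (3) be scale-free for fixed graphs. Suppose that (C2) fails, or that the protocol is non-collaborative and (C3) fails. Then some $\Theta$-network destabilizes $(\tilde A,\tilde M)$.*

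*In particular, (C1)–(C3) are necessary for a non-collaborative solution of Problem 1.*

*Proof.* Choose a maximal chain $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_d$ of real subspaces invariant under $\tilde A$ and $\tilde M$. The induced pairs $(S_k,M_k)$ on $\mathcal V_k/\mathcal V_{k-1}$ are irreducible and satisfy (5).

In an adapted basis, $\Phi(t)$ is block triangular, with the transition matrices of these pairs on its diagonal. A network that destabilizes one pair therefore destabilizes $(\tilde A,\tilde M)$. Suppose there is no such network. Theorem 1 then gives a matrix $K_k$ for each pair with $\mathcal E(S_k)\ne\{0\}$.

*Condition (C2).* Suppose $0\neq v\in\ker C\cap\mathcal E(A)$. Then $(v,0)\in\ker\tilde M\cap\mathcal E(\tilde A)$. Take the least $k$ with $(v,0)\in\mathcal V_k$. Passing to the quotient shows that $\ker M_k\cap\mathcal E(S_k)\neq\{0\}$.

This subspace is invariant under $K_k$, and hence under $S_k$. On it, $S_k-M_k=S_k$ has imaginary spectrum, contradicting (5).

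*Condition (C3).* Split the complexification of each such pair into the eigenspaces of $K_k$. These are invariant under $S_k$ and $M_k$. Consider the eigenspace for $\mu$, and let $n_\mu$ be the dimension of its intersection with the complexification of $\mathcal E(S_k)$.

On this eigenspace, $\mu I-S_k$ has a kernel of dimension $n_\mu$. The restricted determinant $\det(\mu I-S_k+\lambda M_k)$ is therefore divisible by $\lambda^{n_\mu}$, and it is nonzero at $\lambda=1$. Hence the restricted polynomial $\det(sI-S_k+\lambda M_k)$ has degree at least $n_\mu$ in $\lambda$. Multiplying over all blocks gives

$$\deg_\lambda\det(sI-\tilde A+\lambda\tilde M)\ge\dim\mathcal E(\tilde A)\ge\dim\mathcal E(A).$$

For a non-collaborative protocol with transfer matrix $G_p(s)$, this determinant equals $\det(sI-\tilde A)\det(I-\lambda G(s)G_p(s))$. Its degree in $\lambda$ is at most the normal rank of $G$, which proves (C3). ∎

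We now construct a protocol for right-invertible, minimum-phase agents of relative degree one. By this we mean that

$$CB\ \text{ and }\ \begin{pmatrix}sI-A&-B\\C&0\end{pmatrix}\ \text{ have full row rank for all }\operatorname{Re}s\ge0. \tag{11}$$

Let $\Pi$ be the spectral projection of $A$ onto $\mathcal E(A)$. Under (C2) there is a matrix $J$ with

$$\operatorname{im}J\subset\mathcal E(A),\qquad JC\Pi=\Pi. \tag{12}$$

Let $R$ be a right inverse of $CB$. By (11), for $\operatorname{Re}s\ge0$ every $w\in\ker C$ can be written as $(sI-A)v-Bu$ with $v\in\ker C$. Applying $C$ shows that $u+RCAv\in\ker CB$. By the Hautus test, the pair $(A-BRCA,\,B|_{\ker CB})$ is stabilizable on $\ker C$.

Hence there is a matrix $F$ such that $A+BF$ maps $\ker C$ into itself and is Hurwitz there. Consider the protocol with state $\chi_i\in\ker C$ given by

$$\dot\chi_i=A\chi_i+Bu_i+J\zeta_i,\qquad u_i=F\chi_i-RCJ\zeta_i. \tag{13}$$

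It is well defined because $C(J-BRCJ)=0$.

**Theorem 3.** *For an agent satisfying (11), Problem 1 has a non-collaborative solution if and only if (C1) and (C2) hold. In that case (13) is a solution. On any $\Theta$-network whose graph has basic bicomponents $\mathcal B_1,\dots,\mathcal B_k$, it has the following properties.*

- *For each $i$ there is a solution $x_{i,s}$ of $\dot x=Ax$, with random initial value, such that $x_j-x_{i,s}\to0$ and $\chi_j\to0$ for all $j\in\mathcal B_i$. The convergence is exponential, almost surely and in mean square. If $k=1$, this holds for all agents $j$.*
- *Every agent $j$ satisfies*
$$\mathbb Ex_j(t)-\sum_{i=1}^k\beta_{j,i}\,\mathbb Ex_{i,s}(t)\to0.$$
*The coefficients $\beta_{j,i}$ are nonnegative, sum to one over $i$, and depend only on the graph and the rates.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, put $e_i=x_i-\chi_i$. Since $C\chi_i=0$,

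$$\dot e_i=Ae_i-JC\sum_j\ell_{ij}(t)e_j. \tag{14}$$

Moreover, $\chi_i$ is the state of a stable time-invariant filter driven by $\sum_j\ell_{ij}(t)e_j$.

By (12), $(I-\Pi)e_i$ is deterministic and decays exponentially. Put $z_i=e^{-At}\Pi e_i$ and $h_i=e^{-At}JC(I-\Pi)e_i$. Omitting Kronecker products with $I$,

$$\dot z=-L(t)(z+h). \tag{15}$$

Here $h$ is deterministic and decays exponentially, because $e^{\pm At}$ grows at most polynomially on $\mathcal E(A)$. The transition matrices $\Psi(t,s)$ of $-L(t)$ are row stochastic, so $z$ is bounded by a constant.

*First property.* A basic bicomponent evolves autonomously, so it suffices to treat a graph with a directed spanning tree. The largest total variation distance between two rows of a stochastic matrix is submultiplicative. For the transition matrix over half a time unit with all links up, it is less than one.

In each unit interval, conditionally on the past, all links are up throughout the second half with probability bounded below by a positive constant. The expected distance between the rows of $\Psi(t,s)$ therefore decays exponentially in $t-s$.

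By (15) and boundedness, $\mathbb E|z_i-z_j|^2$ and $\mathbb E|\dot z|^2$ decay exponentially. So $\mathbb E\int_0^\infty e^{2\kappa t}|\dot z|^2dt<\infty$ for some $\kappa>0$. The Cauchy–Schwarz inequality gives a common limit $z_\infty$ with

$$|z_j(t)-z_\infty|\le\rho e^{-\kappa t},\qquad\mathbb E\rho^2<\infty.$$

Consequently $e_j-e^{At}z_\infty$, the filter inputs and $\chi_j$ all decay exponentially, almost surely and in mean square. The synchronized trajectory is $e^{At}z_\infty$.

*Second property.* Consider a walker that jumps from $j$ to $l$ at rate $a_{jl}\delta_{jl}$. Together with the vector $\delta$ of link states, it forms a finite Markov chain. Its closed classes are the products of the sets $\mathcal B_i$ with the set of all link states.

Let $\pi_i$ be the stationary law of the $i$-th class. Let $\beta_{j,i}$ be the probability of absorption in that class when the walker starts at $j$ and the links are stationary.

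The fault process is reversible, and $\partial_\tau\Psi(t,t-\tau)=-\Psi(t,t-\tau)L(t-\tau)$. Hence

$$\mathbb E\big[\Psi_{jl}(t,s)\mathbf 1\{\delta(s)=\sigma\}\big]$$

is the probability that this chain is at $(l,\sigma)$ at time $t-s$. As $t-s\to\infty$, it tends to $\sum_i\beta_{j,i}\pi_i(l,\sigma)$.

Variation of constants in (15) now gives $\mathbb Ez_j(t)\to\sum_i\beta_{j,i}\bar z_i$, with vectors $\bar z_i$ independent of $j$. Taking $j\in\mathcal B_i$ shows that $\bar z_i=\mathbb Ex_{i,s}(0)$.

The same formula shows that $\mathbb Ez_j$ is a finite sum of polynomials times exponentials. It therefore converges exponentially, and its derivative $-\mathbb E[L(z+h)]_j$ decays exponentially. So the mean filter input and $\mathbb E\chi_j$ tend to zero. The claim follows from $x_j=e^{At}z_j+(I-\Pi)e_j+\chi_j$. ∎

## 5 Scale-free collaborative protocol design

With collaboration, neither (C3) nor (11) is needed, and the characterization covers every agent (2).

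**Theorem 4.** *Problem 1 has a collaborative solution if and only if (C1) and (C2) hold.*

- *If they hold, choose $J$ as in (12), choose $F$ with $A+BF$ Hurwitz, and set $H_c=C$. The protocol*
$$\dot\chi_i=A\chi_i+Bu_i+J(\zeta_i-\hat\zeta_i),\qquad u_i=F\chi_i \tag{16}$$
*solves the problem and has both properties listed in Theorem 3.*
- *If (C2) fails, every protocol (3) that is scale-free for fixed graphs is destabilized by some $\Theta$-network.*

*Proof.* Necessity and the last assertion follow from (5) and Theorem 2. Under (16), we have $\zeta_i-\hat\zeta_i=C\sum_j\ell_{ij}(t)e_j$, where $e_j=x_j-\chi_j$. Thus (14) holds, and

$$\dot\chi_i=(A+BF)\chi_i+JC\sum_j\ell_{ij}(t)e_j.$$

The rest of the proof of Theorem 3 applies unchanged. ∎

**Remark 1.** Protocol (16) adapts the relative-state protocol of [10, Theorem 2], and the substitution leading to (15) is also taken from there. The main content of Theorem 4 is that no protocol of the form (3), whatever its order or the number of variables it exchanges, covers a larger class of agents.

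**Remark 2.** Necessity was proved for convergence in probability. Sufficiency was proved for exponential convergence, almost surely and in mean square. All these notions therefore lead to the same collaborative solvability conditions, for every $\Theta$ satisfying Assumption 1.

## 6 Examples

### 6.1 Second-order agents

Consider $\ddot q_i=-\omega^2q_i+u_i$ with $\omega\ge0$. Here $\mathcal E(A)=\mathbb R^2$.

With one output, (C2) fails and Problem 1 has no solution. On fixed graphs, by contrast, relative positions suffice for a collaborative design [5].

With position and velocity as outputs, (16) is a solution. No non-collaborative solution exists, because a single input violates (C3).

### 6.2 An unstable network of 72 oscillators

Take $\omega=1$, $y_i=\dot q_i$ and $u_i=-\zeta_i$. This velocity coupling is scale-free for fixed graphs [4, 16]. In the notation of Section 3,

$$S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad M=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad P=I.$$

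Let one relay have a reliable unit link from source 2 and an unreliable unit link from source 1, with $f=r=\tfrac12$. Its unforced equation is $\ddot q+(1+\delta)\dot q+q=0$. The Lyapunov function $q^2+q\dot q+\dot q^2$ shows that it is uniformly exponentially stable.

Drive the relay with $y_1=e^{\mathrm it}$ and $y_2=0$. Write $\mathbb Ey=we^{\mathrm it}$ and $\mathbb E[(2\delta-1)y]=w'e^{\mathrm it}$. The agent has a pole at $\mathrm i$, and $1/G(1+\mathrm i)=(3+\mathrm i)/2$. The first-moment equations are therefore

$$3w+w'=1,\qquad w+(6+\mathrm i)w'=1,$$

which give

$$w=\frac{44+\mathrm i}{149}.$$

The real convex weight of [1] has become complex. The gain of the relay is $W=(44I+S)/149$.

Now connect 70 such relays in a chain. Each has its reliable link from source 2 and its unreliable link from its predecessor, the first one's predecessor being source 1. By independence, the gain at the last relay is $W^{70}$. Since $70\arctan(1/44)\approx1.5906$ lies between $\pi/2$ and $3\pi/2$,

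$$\operatorname{tr}(MW^{70})=\operatorname{Re}w^{70}<0.$$

By the proof of Lemma 3, adding suitable weak reliable links into source 2, from the last relay and from source 1, makes this network almost surely exponentially unstable. The growth rate guaranteed by the construction is extremely small.

## 7 Conclusion

Tolerance of permanent faults comes with every scale-free linear protocol, but tolerance of recurring faults does not. For continuous-time agents, time-invariant protocols and independent Markov faults with uncertain rates, collaborative solvability is equivalent to (C1) and (C2). When (C2) fails, even a spanning tree that never fails does not prevent almost sure instability.

The negative results are qualitative and give no bound on the size of the destabilizing network. We have not characterized non-collaborative solvability outside the class (11). The cases of finitely many exactly known rates, discrete-time agents, and time-varying or nonlinear protocols are also not settled here.
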